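\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\wk}{\operatorname{wk}}
\newcommand{\loss}{\operatorname{loss}}
\title{On the Fully Polynomial Solution of Nonlinear Stochastic Stopping and Switching Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study optimal stopping, and control with a limited number of switches, for a nonlinear stochastic system given by a simulator. We prove that a stopping problem with horizon $T$ and costs in $[0,1]$ can be solved to accuracy $\epsilon$ with expected work $T\epsilon^{-C}$, where $C$ is a large absolute constant. Nothing is assumed about the dimension, the smoothness or the noise level. The earlier guarantees of this generality known to us are exponential in $T$ or in $1/\epsilon$. The proof builds an expansion of the optimal cost in which each term depends only on lower order terms, and the variance falls geometrically with the order. It follows that, for fixed $m$, feedback control with $q$ inputs and $m$ switches takes work $(qT)^{m+1}$, up to a factor polynomial in $1/\epsilon$ and $\log(qT)$. Work of order $(qT)^{m+1}$ is needed even without noise.
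\end{abstract}

\section{Introduction}

Dynamic Programming (DP) on a grid takes time exponential in the state dimension. Reinforcement Learning (RL) replaces the grid by simulation, in the hope that optimizing a policy can be made as insensitive to dimension as evaluating one. Goyal, Chakravorty, Wang and Mohamed \cite{goyal} pointed to an obstacle, which they called the ``Curse of Variance'': their sample bound for least squares policy evaluation grows factorial-exponentially in the order of the approximation. They observed that the deterministic problem has a perturbation structure, so that low order terms can be found without the high order ones, and that the Taylor expansion in the state loses this structure under noise. They conjectured that local deterministic solutions with replanning are the best that computation can achieve.

The underlying question is whether noise by itself makes globally optimal feedback intractable. Optimal stopping isolates this question. Without noise it is solved by one rollout. With noise it is a nonlinear DP problem with $T$ nested expectations, and it includes the pricing of American options and the choice of when to replan.

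Prior work on stopping falls into three groups. Regression methods \cite{LS,TVR} need a basis that approximates the value function, and Glasserman and Yu \cite{GY} showed that their sample requirement can grow exponentially with the polynomial degree. Random grids \cite{rust} similarly need an assumption, namely regular transition densities. Nested simulation \cite{BG,KMN} needs no such assumption but is exponential in $T$, and its multilevel versions \cite{muse,beck} are polynomial in $1/\epsilon$ when the horizon or the discount factor is fixed. Finally, Chen and Goldberg \cite{CG} gave an expansion whose $k$-term error is $O(1/k)$, and from it a dimension-free algorithm with a bound of the form $\exp(O(\epsilon^{-2}))\,T^{O(1/\epsilon)}$. This is the closest earlier work. It was extended to a fixed number of stops in \cite{chen}. Recent gradient methods for related convex problems \cite{cetin,ZJ} have bounds exponential in a power of $1/\epsilon$. We know of no earlier algorithm for general stopping problems that is polynomial in both $T$ and $1/\epsilon$.

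Our contributions are the following.

1. Optimal stopping with a simulator can be solved with expected work $T\epsilon^{-C}$, for arbitrary dynamics on an arbitrary state space (Theorem \ref{main}).\\
2. The stochastic stopping problem has a global perturbation structure. Its term of order $i$ has second moment $O(4^{-i})$ and can be sampled with work $Te^{O(i)}$ (Theorem \ref{series}).\\
3. For control with a fixed number of switches, noise does not change the exponent of the horizon or of the number of inputs in the complexity (Theorem \ref{switch}).

Several ingredients are borrowed. Spending many samples on coarse terms and few on fine ones is the idea of multilevel Monte Carlo \cite{giles}, and our recursion over all lower orders resembles multilevel Picard iteration \cite{mlp}. Halving the error with a control variate appears in \cite{sidford}. We use the martingale of a policy as in \cite{AB}, and the performance difference identity \cite{KL}. Exercise dates are preselected in \cite{BKS}, and our way of counting dates is an elementary form of the compensator of a last passage time \cite{nik}. The new step is a cascade of screens that leaves only a bounded number of relevant dates at each order.

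\textbf{Outline of Paper.}
Section II states the problems, and Section III the main result. Section IV constructs the expansion. Section V treats controlled systems, and Section VI works through an example. The proofs are collected in the Appendix.

\section{Problem Formulation}

\textit{\textbf{System Model:}} The system is
\begin{equation}
x_{t+1}=h(x_t,u_t,w_t),
\end{equation}
where $h$ is measurable, the $w_t$ are independent, and the state lies in any Borel space. We include the time and the accumulated running cost in the state. The total cost is then a function $g(x_T)$, which we assume lies in $[0,1]$. History dependent systems are covered by taking the history as the state.

\textit{\textbf{Stochastic optimal control problem:}} The input takes one of $q\ge2$ values. We minimize $E[g(x_T)]$ over feedback policies that make at most $m$ switches, a switch being a time $t\ge 1$ with $u_t\ne u_{t-1}$. An input may stand for a whole feedback law. A switch may also trigger a deterministic planner whose output is stored in the state, in which case the problem is to schedule $m$ replannings optimally.

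\textit{\textbf{Stopping problem:}} Here $x_0,\dots,x_T$ is an uncontrolled Markov chain, and stopping at $x$ costs $Z(x)\in[0,1]$. We minimize $E[Z(x_\sigma)]$ over stopping times $1\le\sigma\le T$. To allow stopping at time $0$, prepend a dummy state.

It is convenient to let the chain move after time $T$ to a final state $\partial$, where stopping is forced and $Z(\partial)=1$. This does not change the optimal cost. The DP equation is
\begin{equation}\label{dp}
J(x)=\min\{Z(x),V(x)\},\qquad V(x)=E_x[J(x_1)].
\end{equation}
Here $E_x$ refers to the chain started from $x\neq\partial$, with \emph{dates} counted from that start. All value functions equal $1$ at $\partial$, and sums over dates skip $\partial$. The optimal cost is $V(x_0)$.

\section{Convergence for the Stopping Problem}

\paragraph{Computing Model} The algorithm may call the simulator at any state it has already seen. A call returns an independent successor together with its cost ($Z$ in the stopping problem, and $g$ at time $T$ in the control problem). The algorithm never looks inside a state. \emph{Work} is the number of simulator calls plus the number of elementary operations: arithmetic, rounding, comparisons, and draws of uniform random numbers. A controller may simulate as it goes, and decides only at the states it visits.

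\begin{theorem}\label{main}
\textbf{Fully polynomial optimal stopping.} There is an absolute constant $C$ and a randomized algorithm with the following property. For every stopping problem and every $\epsilon\in(0,1/2]$, with expected work at most $T\epsilon^{-C}$, the algorithm

(a) returns $\hat V$ with $E[(\hat V-V(x_0))^2]\le\epsilon^2$, and

(b) implements online a randomized stopping time $\tau$ with $E[Z(x_\tau)]\le V(x_0)+\epsilon$.
\end{theorem}
\noindent\emph{Proof:} Appendix E.

\textbf{Discussion.} The work is that of $\epsilon^{-C}$ rollouts. The dimension enters only through the time taken by one simulator call. The comparison is with the best of all stopping times, so there is no approximation error from a basis and no restriction to a neighborhood of a nominal path. Our proof gives an enormous value of $C$. The theorem establishes polynomial complexity, but the algorithm is not practical as it stands.

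\section{A Perturbation Structure for Stopping}

Throughout, $K$ denotes an absolute constant that may change from line to line. Each call of a randomized procedure uses fresh randomness. Stopping times may depend on the randomness used at the present and earlier dates, which does not change any optimal value.

A \emph{rule} is a randomized procedure that accepts or rejects a state, and always accepts $\partial$. We use the same letter for a rule and for the indicator that it accepts. Its work at one date, including the transition into that date, is denoted by $\wk(\cdot)$. Rules are used in two ways.

A \emph{policy} $M$ stops at the first date that it accepts. Its accepted dates are called \emph{marks}. Let $p(x)$ be the probability that it marks $x$, let $\tau$ be its first mark after date $0$, and put
\[
Q(x)=E_x[Z(x_\tau)],\qquad a(x)=Q(x)-Z(x).
\]
The \emph{regret} of $M$ is $\sup_x\,[pZ+(1-p)Q-J](x)$.

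A \emph{screen} $S$ permits stopping only at the dates that it accepts. If $s(x)$ is its acceptance probability, the optimal costs under this restriction satisfy
\begin{equation}\label{dps}
J^S=V^S-s\,(V^S-Z)_+,\quad V^S(x)=E_x[J^S(x_1)].
\end{equation}
We put $\loss(S)=\sup_x(J^S-J)(x)$. Then $0\le V^S-V\le\loss(S)$.

The prices of wrongly continuing and wrongly stopping are $c=(V-Z)_+$ and $d=(Z-V)_+$. We measure elapsed time by the accumulated price of continuing,
\[
A_\sigma=\sum_{1\le t<\sigma}c(x_t).
\]
Let $f_t\ge0$ be a quantity produced by a fixed randomized procedure from $x_t$, such as an acceptance indicator or an amount of work. Define $\|f\|_\delta$ as the least number such that
\begin{equation}\label{norm}
E_x\sum_{1\le t\le\sigma}f_t\le\|f\|_\delta\Big(1+\frac{E_xA_\sigma}{\delta}\Big)
\end{equation}
for all $x$ and all stopping times $\sigma\ge1$. Roughly, $\|f\|_\delta$ is the amount of $f$ that accumulates while waiting loses $\delta$. It is used only in the analysis.

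\begin{lemma}\label{clock}
(a) For every stopping time $\sigma\ge1$,
\[
E_xA_\sigma=E_xJ(x_\sigma)-V(x)\le E_xZ(x_\sigma)-V(x).
\]
(b) The quantity $\|f\|_\delta$ depends only on the conditional mean of $f_t$ given $x_t$. It is monotone and subadditive in that mean, and nondecreasing in $\delta$.

(c) If $M$ has regret at most $\Delta$, then $0\le Q-V\le\Delta$, $(1-p)a\le\Delta$, $E_xA_\tau\le\Delta$, and
\[
E_x\sum_{1\le t\le\tau}f_t\le2\|f\|_\Delta .
\]
(d) If also $\|M\|_\Delta\le5$, then
\[
\|f\|_\Delta\le6\sup_xE_x\sum_{1\le t\le\tau}f_t .
\]
\end{lemma}
\noindent\emph{Proof:} Appendix A.

Fix $D_*=10^5$. Each order of the expansion is an object of the following kind.

\begin{definition}\label{sol}
A \emph{$\delta$-solution with work $W$} is a policy $M$ and a randomized estimator of its value $Q$ such that:

(P1) $M$ has regret at most $\delta$;

(P2) $\|M\|_\delta\le5$;

(P3) $\|\mu\|_\delta\le(D_*+5)\delta^2$, where $\mu=(1-M)c^2+Md^2$;

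(P4) at every $x$, the estimator has mean $Q(x)$ and variance at most $\delta^2$;

(P5) $\|\wk(M)\|_\delta\le W$, and the estimator has expected work at most $W$ at every $x$.
\end{definition}

Property (P2) says that marks are sparse, and (P3) that large mistakes are rare. The solution of \emph{order zero} marks only $\partial$, so that $Q\equiv1$ is known exactly. It is a $1$-solution with work $W_0=KT$, where (P3) holds because $\sum_{1\le t\le\sigma}c(x_t)^2\le A_\sigma+1$. Put $\delta_i=2^{-i}$.

\begin{theorem}\label{series}
\textbf{Perturbation structure.} For every $i\ge1$ there is a $\delta_i$-solution with work $W_i\le TK^{i}$, built from the solutions of orders $0,\dots,i-1$. Its value $Q_i$ satisfies $Q_i(x)-Q_{i-1}(x)=E_x[X_i]$, where $X_i$ can be sampled with expected work at most $TK^i$. Moreover,
\begin{equation}\label{exp}
V(x)=1+\sum_{i\ge1}E_x[X_i],\qquad E_x[X_i^2]\le K4^{-i},
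\end{equation}
and truncation after order $i$ has error at most $2^{-i}$ at every state.
\end{theorem}
\noindent\emph{Proof:} Appendix E, from the three propositions below.

\subsection{Screening the Dates}

A date can be skipped if an equally good one is almost certain to follow. We use a coarse policy to judge what ``equally good'' means. Its value $Q$ is a martingale between marks, so within that stretch it suffices to compare the advantages $a=Q-Z$.

Take a $\Delta$-solution $M$, a screen $S$, and positive integers $D,r$ with $\|S\|_\Delta\le D$. Put $\eta=\Delta/r$. The new screen $S'$ acts at $x$ as follows.

\begin{enumerate}
\item Run $M$ and $S$ independently. If $M$ marks $x$, accept.
\item Otherwise, if $S$ rejects $x$, reject.
\item Otherwise, average $2Dr^2$ runs of the estimator to get $\hat Q$. Give the date the \emph{label} $\ell=\lfloor(\hat Q-Z(x))/\eta\rfloor$. If $\ell\le0$, reject.
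\item Otherwise, simulate $r$ independent continuations from $x$. Mark and label their dates as in steps 1--3. End each at its first mark or its first date with label at least $\ell$, whichever comes first. Accept $x$ if and only if some continuation ends at a mark.
\end{enumerate}
For the solution of order zero, step 3 simply sets $\hat Q=1$.

\begin{proposition}\label{screen}
If the $\Delta$-solution has work $W$, then $S'$ accepts each $x$ with probability at least $p(x)$, and
\begin{align}
\loss(S')&\le\loss(S)+4\eta,\label{s1}\\
\|S'\|_\Delta&\le23r^2,\label{s2}\\
\|\wk(S')\|_\Delta&\le Kr^3D^3\big(\|\wk(S)\|_\Delta+W\big).\label{s3}
\end{align}
If the solution has order zero and $S$ accepts everything, then $\|\wk(S')\|_1\le Kr^2T$.
\end{proposition}
\noindent\emph{Proof:} Appendix B.

The bound \eqref{s2} does not involve $D$. However many dates enter the screen, few leave it.

\subsection{A Cascade of Screens}

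To build order $i$, we cannot afford to run the estimator of order $i-1$ at every date. That could multiply the work by $T$ at each order. We therefore screen first with cheap low orders, and move to higher orders as the dates become fewer. The orders used are $0,\dots,i-4,i-2,i-1$.

Precisely, let $n_*=\lceil\log_2i\rceil$. For $0\le n\le n_*$ put
\[
j_n=\max\{0,i-2^n\},\qquad r_n=2^{\,i-j_n+n+5}.
\]
Let $S_{n_*+1}$ accept everything. For $n=n_*,\dots,0$, obtain $S_n$ from $S_{n+1}$ by the procedure above, with the solution of order $j_n$ and $r=r_n$. Use $D=T$ when $n=n_*$, and $D=23r_{n+1}^2$ otherwise.

\begin{proposition}\label{cascade}
The screen $S=S_0$ accepts each state with at least the probability that the policy of order $i-1$ marks it. Moreover,
\begin{gather}
\loss(S)\le\delta_i/4,\qquad\|S\|_{\delta_{i-1}}\le D_*-5,\label{c1}\\
\|\wk(S)\|_{\delta_{i-1}}\le\sum_{k=1}^iK^kW_{i-k}.\label{c2}
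\end{gather}
\end{proposition}
\noindent\emph{Proof:} Appendix C.

The screens are nested, so their overheads multiply. Because the distances $i-j_n$ shrink geometrically, the total overhead on order $i-k$ is only exponential in $k$. This is what makes the final bound polynomial.

\subsection{Halving the Error}

After screening, a lookahead over a constant number of dates is enough to gain a factor of two in accuracy. With the previous order as a control variate, a constant number of samples at each of these dates is also enough.

\begin{proposition}\label{halve}
Let $\Delta=2\delta$. Take a $\Delta$-solution with work $W$, and a screen $S$ with $s\ge p$, $\loss(S)\le\delta/4$ and $\|S\|_\Delta\le D_*-5$. From these one can build a $\delta$-solution with work
\[
W'\le K\big(\|\wk(S)\|_\Delta+W\big).
\]
Its value $Q'$ satisfies $Q'(x)-Q(x)=E_x[X]$, where $E_x[X^2]\le K\delta^2$ and $X$ can be sampled with expected work at most $W'$.
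\end{proposition}
\noindent\emph{Proof:} Appendix D.

\section{The Controlled Case}

The time of the next switch is a stopping time, and the cost of stopping is the value of a problem with one switch fewer. This reduction is standard (compare \cite{chen}). With Theorem \ref{main} it gives the following.

\begin{theorem}\label{switch}
\textbf{Complexity of control with $m$ switches.}

(a) There is an absolute constant $C'$ such that, for every system and every $\epsilon\in(0,1/2]$, an $\epsilon$-optimal policy with at most $m$ switches can be run online with expected work at most
\begin{equation}\label{sw}
\Big[qT\log(2qT)\Big(\frac{m+2}{\epsilon}\Big)^{C'}\Big]^{m+1}.
\end{equation}

(b) Let $m<\lfloor T/2\rfloor$ and $N=q(q-1)^m\binom{\lfloor T/2\rfloor-1}{m}$. A controller that is $1/2$-optimal on all deterministic systems has expected work at least $T(N-4)/32$ on one of them.
\end{theorem}
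\noindent\emph{Proof:} Appendix F.

\textbf{Discussion.} For fixed $m$ and large $T$, the bound in (b) has order $(qT)^{m+1}$, which is the cost of enumerating open-loop plans. Part (a) optimizes over all feedback policies with $m$ switches for the same cost, up to a factor polynomial in $1/\epsilon$ and $\log(qT)$. The exponential dependence on $m$ is already present in the deterministic search.

\section{An Example}

We report no numerical experiments, but a small example can be computed by hand. Let $x_{t+1}=w_t$ be standard Gaussian, and let $Z$ be the Gaussian distribution function. The stopping costs are then independent and uniform on $[0,1]$.

Deterministic replanning sets the future noise to zero and predicts a future cost of $1/2$. It stops at the first cost below $1/2$, or at time $T$, and so pays at least $1/4$ on average. Stopping at the first cost below $(\ln T)/T$ pays at most $(1+\ln T)/T$. The gap tends to $1/4$, and Theorem \ref{main} reduces it to $\epsilon$.

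The example also shows how screening works. In the first screen the labels are almost surely at most $r-1$, and each later date matches a given label with probability at least $1/r$. Date $t$ is therefore accepted with probability at most $r(1-1/r)^{T-t}$. Essentially only the last $O(r\log r)$ dates survive. The screen discards even dates at which stopping is optimal, because nearly as good a date will follow.

\section{Conclusions and Implications}

Optimal stopping of an arbitrary stochastic system can be solved in fully polynomial time with a simulator, and so can control with any fixed number of switches. For these problems the conjecture of \cite{goyal} fails: deterministic replanning can be off by a constant, while global near-optimality is computable. The variance growth found there belongs to the least squares method. The expansion \eqref{exp} can be truncated at any order, and its variance decreases with the order.

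The result needs bounded costs and a simulator that can be restarted from visited states, and its error is additive. It gives no polynomial bound when the input may change at every step, where Theorem \ref{switch}(b) rules one out. The main question left open is the best exponent $C$, and whether a practical algorithm can come close to it.

\begin{thebibliography}{99}
\bibitem{goyal} R.~Goyal, S.~Chakravorty, R.~Wang, and M.~N.~G. Mohamed, ``On the convergence of reinforcement learning in nonlinear continuous state space problems,'' arXiv:2011.10829, 2020.
\bibitem{LS} F.~A. Longstaff and E.~S. Schwartz, ``Valuing American options by simulation: a simple least-squares approach,'' \emph{Review of Financial Studies}, vol.~14, 2001.
\bibitem{TVR} J.~N. Tsitsiklis and B.~Van Roy, ``Regression methods for pricing complex American-style options,'' \emph{IEEE Trans. Neural Networks}, vol.~12, 2001.
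\bibitem{GY} P.~Glasserman and B.~Yu, ``Number of paths versus number of basis functions in American option pricing,'' \emph{Annals of Applied Probability}, vol.~14, 2004.
\bibitem{rust} J.~Rust, ``Using randomization to break the curse of dimensionality,'' \emph{Econometrica}, vol.~65, 1997.
\bibitem{BG} M.~Broadie and P.~Glasserman, ``Pricing American-style securities using simulation,'' \emph{J. Economic Dynamics and Control}, vol.~21, 1997.
\bibitem{KMN} M.~Kearns, Y.~Mansour, and A.~Y. Ng, ``A sparse sampling algorithm for near-optimal planning in large Markov decision processes,'' \emph{Machine Learning}, vol.~49, 2002.
\bibitem{muse} Z.~Zhou, G.~Wang, J.~Blanchet, and P.~W. Glynn, ``Unbiased optimal stopping via the MUSE,'' \emph{Stochastic Processes and their Applications}, 2023.
\bibitem{beck} C.~Beck, A.~Jentzen, K.~Kleinberg, and T.~Kruse, ``Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems,'' \emph{Applied Mathematics and Optimization}, 2025.
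\bibitem{CG} Y.~Chen and D.~A. Goldberg, ``Beating the curse of dimensionality in options pricing and optimal stopping,'' arXiv:1807.02227, 2018.
\bibitem{chen} Y.~Chen, Ph.D. dissertation, Cornell University, 2021.
\bibitem{cetin} S.~Cetin, Y.~Chen, and D.~A. Goldberg, ``Online stochastic packing and combinatorial allocation with general correlations,'' arXiv:2508.13458, 2025.
\bibitem{ZJ} J.~Zhang and P.~Jaillet, ``Efficient online mirror descent stochastic approximation for multi-stage stochastic programming,'' arXiv:2506.15392, 2025.
\bibitem{giles} M.~B. Giles, ``Multilevel Monte Carlo path simulation,'' \emph{Operations Research}, vol.~56, 2008.
\bibitem{mlp} M.~Hutzenthaler, A.~Jentzen, T.~Kruse, T.~A. Nguyen, and P.~von Wurstemberger, ``Overcoming the curse of dimensionality in the numerical approximation of semilinear parabolic partial differential equations,'' \emph{Proc. Royal Society A}, vol.~476, 2020.
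\bibitem{sidford} A.~Sidford, M.~Wang, X.~Wu, and Y.~Ye, ``Variance reduced value iteration and faster algorithms for solving Markov decision processes,'' in \emph{Proc. SODA}, 2018.
\bibitem{AB} L.~Andersen and M.~Broadie, ``Primal-dual simulation algorithm for pricing multidimensional American options,'' \emph{Management Science}, vol.~50, 2004.
\bibitem{KL} S.~Kakade and J.~Langford, ``Approximately optimal approximate reinforcement learning,'' in \emph{Proc. ICML}, 2002.
\bibitem{BKS} C.~Bender, A.~Kolodko, and J.~Schoenmakers, ``Enhanced policy iteration for American options via scenario selection,'' \emph{Quantitative Finance}, vol.~8, 2008.
\bibitem{nik} A.~Nikeghbali, ``An essay on the general theory of stochastic processes,'' \emph{Probability Surveys}, vol.~3, 2006.
\end{thebibliography}

\onecolumn
\section*{APPENDIX: Detailed Proofs}
\setcounter{subsection}{0}

All stopping times are bounded by the arrival at $\partial$, so optional stopping always applies.

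\subsection{Proof of Lemma \ref{clock}}
\begin{proof}
(a) By \eqref{dp}, the conditional mean of $J(x_{t+1})$ at date $t$ is $V(x_t)=J(x_t)+c(x_t)$. Hence $J(x_t)-A_t$, $t\ge1$, is a martingale with mean $V(x)$. Apply optional stopping and $J\le Z$.

(b) The event $\{t\le\sigma\}$ is decided before date $t$. So $f_t$ can be replaced in \eqref{norm} by its conditional mean given $x_t$. The other claims follow directly from \eqref{norm}.

(c) We have $Q\ge V$ by optimality. Also $Q(x)=E_x[(pZ+(1-p)Q)(x_1)]\le V(x)+\Delta$. Next,
\[
(1-p)a=pZ+(1-p)Q-Z\le J+\Delta-Z\le\Delta .
\]
Part (a) gives $E_xA_\tau\le Q(x)-V(x)\le\Delta$. The last claim is \eqref{norm} with $\sigma=\tau$.

(d) Let $B$ be the supremum, and fix $\sigma$. Run an independent copy of $M$ along the path. Call an \emph{epoch} the stretch that follows date $0$ or a mark, up to and including the next mark. The dates $1,\dots,\sigma$ are covered by the epochs that follow date $0$ and the marks before $\sigma$. Given the past at its start, each epoch contributes at most $B$ in expectation. The expected number of these epochs is at most $1+5(1+E_xA_\sigma/\Delta)\le6(1+E_xA_\sigma/\Delta)$.
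\end{proof}

\subsection{Proof of Proposition \ref{screen}}
\begin{proof}
Step 1 of the procedure shows that the acceptance probability is at least $p$. At a labelled date let $e_t=\hat Q-Q(x_t)$. By (P4), its conditional second moment is at most $\eta^2/(2D)$. Let $e^*$ be the largest $|e_t|$ over labelled dates $1\le t<\tau$, or $0$ if there are none. Labelled dates are accepted by $S$, so Lemma \ref{clock}(c) gives
\begin{equation}\label{emax}
E_x[e^*]\le\Big(\frac{\eta^2}{2D}\,E_x\sum_{1\le t\le\tau}S_t\Big)^{1/2}\le\eta .
\end{equation}
Let $\psi(x,\ell)$ be the probability that a continuation from $x$ meets a mark before any date with label at least $\ell$. Step 4 accepts with probability $1-(1-\psi)^r$, and
\begin{equation}\label{acc}
r\psi(1-\psi)^r\le1-(1-\psi)^r\le r\psi .
\end{equation}

\emph{Loss.} Follow an optimal stopping time for the screen $S$ that depends only on the states and the outputs of $S$. Suppose it stops at $x\ne\partial$, and renumber this date as $0$. Its mark and label are still drawn with fresh randomness. It suffices to find a stopping time $\rho\ge0$, accepted by $S'$, with $E[Z(x_\rho)]\le Z(x)+4\eta$.

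If date $0$ is marked, take $\rho=0$, at no loss. If it is unmarked and $\ell_0\le0$, take $\rho=\tau$. Otherwise \emph{visit} date $0$ and proceed as follows. At a visited date, stop if $S'$ accepts it. If not, move on to the next date that is marked or has a label at least the current one. Stop there if it is marked, and visit it otherwise. Let $F$ be the event that this search ends at a mark.

The actual future has the same law as a simulated continuation, and is independent of the simulations given the current state and label. So at a visited date, the conditional probability of being rejected and then running into a mark is $\psi(1-\psi)^r$. By \eqref{acc}, this is at most $1/r$ times the conditional probability of acceptance. At most one visited date is accepted. Summing over the visited dates gives $P(F)\le1/r$, conditionally on date $0$ being unmarked.

On $\{t<\tau\}$, the conditional mean of $Z(x_\tau)$ at date $t$ is $Q(x_t)$. Since $\rho\le\tau$, we get, again given that date $0$ is unmarked,
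\[
E[Z(x_\rho)]-Z(x)=E\big[a(x)-a(x_\rho)\mathbf 1\{\rho<\tau\}\big].
\]
There are three cases for the quantity in brackets.
\begin{itemize}
\item If $\ell_0\le0$, it equals $a(x)\le\eta+|e_0|$.
\item If $\ell_0\ge1$ and $\rho<\tau$, then $\ell_\rho\ge\ell_0$, and it is at most $\eta+|e_0|+e^*$.
\item On $F$ it equals $a(x)$.
\end{itemize}
Date $0$ is unmarked with probability $1-p(x)$. By \eqref{emax} and Lemma \ref{clock}(c), the expected loss is at most $3\eta+(1-p(x))a(x)_+/r\le4\eta$. This proves \eqref{s1}.

\emph{Number of accepted dates.} Call a date $1\le t<\tau$ a \emph{record} if its label is positive and exceeds every later label before $\tau$. Given the past, a date with positive label is a record with probability $\psi(x_t,\ell_t)$. By \eqref{acc}, the expected number of dates accepted in step 4 before $\tau$ is at most $r$ times the expected number of records.

Records have distinct positive integer labels, so their number is at most the largest such label. For $1\le t<\tau$ we have $a(x_t)\le\Delta+c(x_t)\le\Delta+A_\tau$. The expected number of records is therefore at most
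\[
\frac{\Delta+E_xA_\tau+E_xe^*}{\eta}\le2r+1\le3r .
\]
Lemma \ref{clock}(d) and (P2) now give $\|S'\|_\Delta\le5+6\cdot3r^2\le23r^2$.

\emph{Work.} Let $f$ be the work of steps 1--3 at one date. Labels are computed only where $S$ accepts, so
\[
\|f\|_\Delta\le K\big(\|\wk(S)\|_\Delta+W+D\cdot2Dr^2W\big).
\]
Step 4 also runs only where $S$ accepts. Each continuation ends by its first mark, so its expected work is at most $K\|f\|_\Delta$ by Lemma \ref{clock}(c). Thus $\|\wk(S')\|_\Delta\le(1+KrD)\|f\|_\Delta$, which gives \eqref{s3}.

Finally, suppose that the solution has order zero and $S$ accepts everything. Steps 1--3 then take constant work, and labels lie in $\{0,\dots,r\}$. Let $\nu(t)$ be the first date after $t$ on the actual path with label at least $\ell_t$, or the date of $\partial$ if there is none. A continuation from date $t$ has the same conditional mean length as $\nu(t)-t$. For dates with the same label, the intervals $(t,\nu(t)]$ are disjoint. Hence the sum of $\nu(t)-t$ over dates with positive label is at most $r(T+1)$. With $r$ continuations per date, the expected work along the entire path is at most $Kr^2T$.
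\end{proof}

\subsection{Proof of Proposition \ref{cascade}}
\begin{proof}
For $n<n_*$ we have $\delta_{j_n}\le\delta_{j_{n+1}}$. Lemma \ref{clock}(b) and \eqref{s2} give, by downward induction,
\[
\|S_{n+1}\|_{\delta_{j_n}}\le\|S_{n+1}\|_{\delta_{j_{n+1}}}\le23r_{n+1}^2 .
\]
So Proposition \ref{screen} applies at every stage. Stage $n$ has $\eta=\delta_{j_n}/r_n=\delta_i2^{-n-5}$, and therefore
\[
\loss(S)\le4\delta_i\sum_{n\ge0}2^{-n-5}=\delta_i/4 .
\]
The last stage has $j_0=i-1$ and $r_0=64$. This gives the claim on acceptance probabilities, and $\|S\|_{\delta_{i-1}}\le23\cdot64^2=94208\le D_*-5$.

Put $y_n=\|\wk(S_n)\|_{\delta_{j_n}}$. We have $r_n\le2^{7\cdot2^n}$ and $W_0\ge T$. By Proposition \ref{screen} and Lemma \ref{clock}(b), there is an absolute constant $B\ge1$ such that
\[
y_{n_*}\le B^{2^{n_*}}W_0,\qquad y_n\le B^{2^n}(y_{n+1}+W_{j_n})\quad(n<n_*).
\]
Since $1+2+\dots+2^n<2^{n+1}$, unrolling gives
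\[
y_0\le\sum_{n=0}^{n_*}B^{2^{n+1}}W_{j_n}.
\]
The numbers $k=i-j_n=\min\{i,2^n\}$ are distinct and satisfy $2^n\le2k$. Hence $y_0\le\sum_{k=1}^iB^{4k}W_{i-k}$.
\end{proof}

\subsection{Proof of Proposition \ref{halve}}
\begin{proof}
Let $\tilde S$ run $S$ and an independent copy of $M$, and accept if either does. Write $\tilde s$ for its acceptance probability, and $\tilde J,\tilde V$ for its values in \eqref{dps}. Then
\begin{equation}\label{tilde}
\loss(\tilde S)\le\delta/4,\qquad\|\tilde S\|_\delta\le\|\tilde S\|_\Delta\le D_*,\qquad(1-\tilde s)c^2\le(1-p)^2c^2\le\Delta^2 .
\end{equation}
The last bound uses $s\ge p$, $c\le a_+$ and Lemma \ref{clock}(c). Put $Y=\|\wk(S)\|_\Delta+W$.

\medskip
\emph{Step 1: estimating $\tilde V$.} We construct an estimator $\hat V$ of $\tilde V$ that, at every state, has root mean square error at most
\[
\gamma=\frac{\delta}{8D_*}
\]
and expected work at most $KY$.

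Let $G=Q-\tilde V$. Every mark is accepted by $\tilde S$, so $0\le G\le Q-V\le\Delta$. Let $\beta\ge1$ be the first date accepted by $\tilde S$. Then $\beta\le\tau$, where $\tau$ is the first mark of the copy of $M$ just added. We have
\[
\tilde V(x)=E_x\min\{Z,\tilde V\}(x_\beta),\qquad Q(x)=E_x[Q(x_\beta)-M_\beta a(x_\beta)].
\]
Subtracting, and using $a=G=0$ at $\partial$, gives
\begin{equation}\label{Grec}
G(x)=E_x\big[\max\{a(x_\beta),G(x_\beta)\}-M_\beta a(x_\beta)\big].
\end{equation}
Let $G_0=0$, and define $G_{k+1}$ by the right side of \eqref{Grec} with $G_k$ in place of $G$, and with $G_{k+1}(\partial)=0$. By induction, $0\le G_k\le G$. Moreover,
\[
\max\{a,G\}-\max\{a,G_k\}\le\mathbf 1\{\tilde V<Z\}\,(G-G_k).
\]
Let $\sigma^*\ge1$ be the first date accepted by $\tilde S$ at which $Z\le\tilde V$. It is optimal under $\tilde S$, so $E_xA_{\sigma^*}\le\delta/4$ by Lemma \ref{clock}(a). Iterating the last display, and using Markov's inequality with \eqref{norm}, gives
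\begin{equation}\label{trunc}
G(x)-G_k(x)\le\Delta\,P_x(\text{at least $k$ accepted dates lie in }[1,\sigma^*))\le\frac{2D_*\Delta}{k}.
\end{equation}

Fix an integer $n$. Let $\hat Q$ be the average of $n$ runs of the given estimator, and let $\hat a=\hat Q-Z$. Put $\hat G_0=0$. Let $\hat G_{k+1}(x)$ be the average of $n$ independent copies of
\[
\max\{\hat a(x_\beta),\hat G_k(x_\beta)\}-M_\beta\hat a(x_\beta).
\]
Each copy simulates its own path up to $\beta$ and makes its own recursive call. It equals $0$ if $x_\beta=\partial$.

The exact version of this variable, with $a$ and $G_k$, lies between $0$ and $\Delta+\sqrt{\mu_\beta}$, because $-d\le a\le\Delta+c$. Since $\beta\le\tau$, (P3) and Lemma \ref{clock}(c) bound its second moment by $K\Delta^2$. The map $(a,G)\mapsto\max\{a,G\}-Ma$ is $1$-Lipschitz in each argument. Let $\epsilon_k$ be the supremum over states of the root mean square error of $\hat G_k$ as an estimator of $G_k$. Minkowski's inequality gives
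\[
\epsilon_{k+1}\le\epsilon_k+K\Delta/\sqrt n,
\]
with $K$ independent of $k$ and $n$. By \eqref{trunc}, the estimator $\hat V=\hat Q-\hat G_k$ has root mean square error at most
\[
\frac{2D_*\Delta}{k}+\frac{K(k+1)\Delta}{\sqrt n}.
\]
The ratio $\gamma/\Delta$ is an absolute constant. So we can choose first $k$ and then $n$, both absolute constants, to make this error at most $\gamma$. The estimator then simulates a bounded number of paths and calls the given estimator a bounded number of times. Each path has expected work at most $KY$ by Lemma \ref{clock}(c). The total is at most $KY$.

\medskip
\emph{Step 2: the new policy.} The rule $M'$ runs $\tilde S$, and rejects if $\tilde S$ does. Otherwise it computes $\hat V(x)$ and marks $x$ with probability
\[
\min\{1,4\hat c/\delta\},\qquad\text{where }\hat c=(\hat V(x)-Z(x))_+ .
\]
By \eqref{tilde} and Step 1, $\|\wk(M')\|_\delta\le KY$. Let $p',Q',\tau',\mu'$ be the quantities attached to $M'$. At dates accepted by $\tilde S$, put $e_t=\hat V-\tilde V$ and $\tilde c_t=(\tilde V-Z)_+$. At other dates put $e_t=\tilde c_t=\hat c_t=0$. Then $|\hat c_t-\tilde c_t|\le|e_t|$.

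\emph{Proof of (P1).} Let $R\le1$ be the regret of $M'$, and let $\rho$ be its first mark at a date $t\ge0$. By \eqref{dps}, the process $\tilde V(x_t)-\sum_{j=0}^t\tilde c_j$ is a martingale with mean $\tilde J(x)$. At a mark other than $\partial$ we have $\hat V>Z$, so $\tilde V-\tilde c_\rho=\min\{Z,\tilde V\}\ge Z-|e_\rho|$. Optional stopping gives
\[
E_xZ(x_\rho)\le\tilde J(x)+E_x\sum_{0\le t<\rho}\hat c_t+E_x\sum_{0\le t\le\rho}|e_t| .
\]
Given $\hat c_t$, the mean of $\hat c_t(1-M'_t)$ is at most $\delta/4$ times the mean of $M'_t$. There is at most one mark up to $\rho$, so the first sum has mean at most $\delta/4$. We have $\rho\le\tau'$, and $E_xA_{\tau'}\le R$ by Lemma \ref{clock}(c). So the second sum has mean at most
\[
\gamma\big(1+D_*(1+R/\Delta)\big)\le\delta/4+R/16 .
\]
Since $\tilde J\le J+\delta/4$, we obtain $R\le3\delta/4+R/16$. Hence $R\le\delta$.

\emph{Proof of (P2).} Put $\bar c=\tilde s\,(\tilde V-Z)_+$. The definition of $M'$ gives
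\[
p'\le\frac4\delta(\bar c+\tilde s\gamma)=\frac{4\bar c}{\delta}+\frac{\tilde s}{2D_*}.
\]
The argument of Lemma \ref{clock}(a), applied to \eqref{dps}, shows that for every $\sigma\ge1$,
\[
E_x\sum_{1\le t<\sigma}\bar c(x_t)=E_x\tilde J(x_\sigma)-\tilde V(x)\le E_xJ(x_\sigma)+\frac\delta4-V(x)=E_xA_\sigma+\frac\delta4 .
\]
Bounding the term at $t=\sigma$ by $1$, we get
\[
E_x\sum_{1\le t\le\sigma}p'(x_t)\le1+\Big(1+\frac{4E_xA_\sigma}{\delta}\Big)+\frac12\Big(1+\frac{E_xA_\sigma}{\delta}\Big)\le5\Big(1+\frac{E_xA_\sigma}{\delta}\Big).
\]

\emph{Proof of (P3).} If $\tilde S$ accepts and $M'$ does not, then $\hat c<\delta/4$, so $c\le\tilde c\le\delta/4+|e|$. Together with \eqref{tilde}, this gives
\[
(1-p')c^2\le\Delta^2+(\delta/4+\gamma)^2\le5\delta^2 .
\]
The same quantity is at most $c^2$, and hence at most $\sqrt5\,\delta c$. Use the latter bound for $t<\sigma$ and the bound $5\delta^2$ for $t=\sigma$. This shows that $\|(1-M')c^2\|_\delta\le5\delta^2$.

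If $M'$ marks, then $Z<\hat V\le V+\delta/4+|e|$, so $d\le\delta/4+|e|$. Thus $p'd^2\le\tilde s\,\delta^2$, and $\|M'd^2\|_\delta\le D_*\delta^2$. Adding the two bounds gives (P3).

\medskip
\emph{Step 3: the new estimator.} Simulate a path from $x$ up to $\tau'$, running $M'$ and an independent copy of $M$ at every date. Wherever they disagree, compute $\hat a_t$ as one run of the given estimator minus $Z(x_t)$. Put
\[
X=\sum_{1\le t\le\tau'}(M_t-M'_t)\,\hat a_t .
\]
The process $Q(x_t)-\sum_{j=1}^tM_ja(x_j)$ is a martingale with mean $Q(x)$. Also $Z(x_{\tau'})=Q(x_{\tau'})-\sum_{1\le t\le\tau'}M'_ta(x_t)$. Since $\hat a_t$ is conditionally unbiased, $E_xX=Q'(x)-Q(x)$.

Let $b_t=|(M_t-M'_t)\hat a_t|$. We have $a^2\le2\Delta^2+2(c^2+d^2)$. When the two policies disagree, $c^2+d^2=\mu_t+\mu'_t$. Hence, given the state and the two marks, $b_t^2$ has mean at most
\[
3\Delta^2(M_t+M'_t)+2(\mu_t+\mu'_t).
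\]
Also $b_t\le\Delta(M_t+M'_t)+b_t^2/\Delta$. Apply (P2) and (P3) for both policies, with Lemma \ref{clock}(b) and (c). For every starting state,
\[
E_x\sum_{1\le t\le\tau'}b_t^2\le K\delta^2,\qquad E_x\sum_{1\le t\le\tau'}b_t\le K\delta .
\]
The Markov property at date $t$ then gives
\[
E_x[X^2]\le E_x\sum_{1\le t\le\tau'}b_t^2+2E_x\sum_{1\le t<\tau'}b_t\sum_{t<j\le\tau'}b_j\le K\delta^2 .
\]
The expected number of disagreements is at most $2\|M\|_\delta+1\le11$, and the path has expected work at most $KY$. So $X$ has expected work at most $KY$.

Adding one independent run of the given estimator at $x$ to $X$ gives an unbiased estimator of $Q'(x)$ with variance at most $K\delta^2$. The new estimator averages an absolute constant number of copies, enough to bring the variance down to $\delta^2$. This proves (P4) and (P5).
\end{proof}

\subsection{Proofs of Theorems \ref{series} and \ref{main}}
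\begin{proof}
Given the solutions of orders $0,\dots,i-1$, apply Proposition \ref{cascade} and then Proposition \ref{halve} with $\delta=\delta_i$. This yields a $\delta_i$-solution and the variable $X_i$. For an absolute constant $B$,
\[
W_i\le\sum_{k=1}^iB^kW_{i-k}.
\]
Since $\sum_{k\ge1}2^{-k}=1$, induction gives $W_i\le(2B)^iW_0\le TK^i$ for $i\ge1$. We have $Q_0=1$, and $0\le Q_i-V\le2^{-i}$ by Lemma \ref{clock}(c). This proves Theorem \ref{series}.

For Theorem \ref{main}, take $i=\lceil\log_2(2/\epsilon)\rceil$. The estimator of order $i$ at $x_0$ has mean square error at most $2\delta_i^2\le\epsilon^2$ for $V(x_0)$. The controller applies the policy of order $i$ to the observed states and stops at the first mark, or at time $T$ if there is none. Its expected cost is at most $Q_i(x_0)\le V(x_0)+\epsilon$. By Lemma \ref{clock}(c), its expected work is at most $2W_i$. Finally, $3W_i\le T\epsilon^{-C}$ for an absolute constant $C$, because $\epsilon\le1/2$.
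\end{proof}

\subsection{Proof of Theorem \ref{switch}}
\begin{proof}
(a) Let $J_l(x,u)$ be the optimal cost from $x$ when $u$ is applied now and at most $l$ switches follow. For $l\ge1$, it is the value of a stopping problem for the chain with constant input $u$. The cost of stopping at $x'$ is $\min_{u'}J_{l-1}(x',u')$ before time $T$, and $g(x')$ at time $T$. Allowing $u'=u$ is harmless, since $J_{l-1}\ge J_l$. Put
\[
\eta=\frac{\epsilon}{3(m+2)^2},\qquad\alpha=\frac{\eta}{qT}.
\]
We construct estimators $\hat J_l\in[0,1]$ whose error exceeds $3(l+1)\eta$ with probability at most $\alpha$. For $l=0$, average $K\eta^{-2}\log(1/\alpha)$ rollouts.

For $l\ge1$, whenever a state $x'$ before time $T$ is generated, attach to it fresh estimates $\hat J_{l-1}(x',u')$ for all $u'$. Use their minimum as its stopping cost. The states with their attachments form a Markov chain, so Theorem \ref{main} applies to it.

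By a union bound, the largest error among the attachments on a path has mean at most $(3l+1)\eta$. Given the state, the attachments carry no information about the future. So the value of this stopping problem is within $(3l+1)\eta$ of $J_l(x,u)$. By Theorem \ref{main}(a) and Chebyshev's inequality, we can estimate that value within $2\eta$ with probability at least $3/4$. Let $\hat J_l$ be the median of $K\log(1/\alpha)$ independent such estimates, clipped to $[0,1]$. It has the required accuracy.

The controller starts with an input that minimizes $\hat J_m(x_0,\cdot)$. This loses at most $2(3m+4)\eta$. With $l\ge1$ switches left, it attaches estimates to the observed states and runs the stopping rule of Theorem \ref{main}(b) with accuracy $\eta$. When the rule stops before time $T$, the controller takes the input with the least attached estimate and continues with $l-1$ switches. This phase adds at most $\eta+2(3l+1)\eta$ to the regret. The total regret is at most
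\[
(6m+8)\eta+\sum_{l=1}^m(6l+3)\eta=(3m^2+12m+8)\eta\le\epsilon .
\]

Let $N_l$ be the supremum over states of the expected work of computing all $q$ estimates $\hat J_l(x,\cdot)$. Put $L=KqT\eta^{-C}\log(1/\alpha)$, taking $C\ge2$. Then $N_0\le L$. At level $l$, each simulator call takes conditional expected work at most $KN_{l-1}$, so $N_l\le LN_{l-1}$. The phase with $l$ switches left also has expected work at most $LN_{l-1}$. The total is at most $(m+1)L^{m+1}$, which is bounded by \eqref{sw} for a suitable $C'$.

(b) Let the state be the sequence of past inputs, and let $H=\lfloor T/2\rfloor$. There are $N$ input sequences with exactly $m$ switches, all at times in $\{1,\dots,H-1\}$. Call them candidates. Choose one uniformly at random and give it cost $0$. Give all other sequences cost $1$. A $1/2$-optimal controller must play the chosen candidate with probability at least $1/2$.

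Distinct candidates have distinct prefixes of length $H$. Reaching the terminal state of a candidate therefore takes at least $T/2$ transitions that serve no other candidate. The actual trajectory supplies such transitions for at most one candidate.

Suppose the expected work is at most $W$ on each of these systems. The work exceeds $4W$ with probability at most $1/4$. Within that budget, at most $1+8W/T$ candidates are completed. Until the chosen candidate is completed, the observations do not depend on which one it is. So it is completed within the budget with probability at most $(1+8W/T)/N$. Therefore
\[
\frac12\le\frac14+\frac{1+8W/T}{N},
\]
which gives $W\ge T(N-4)/32$.
\end{proof}

\end{document}
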